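# The Worst-Case Length of Discriminating Datalog¬ Clauses under Object Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many literals a constant-free Datalog¬ clause may need, under object identity, to cover some example of a sample and no example of another class. Consider at most $M$ pairwise non-isomorphic examples, each with at most $n$ objects and average degree at most $d$, where $4\le d\le n$ and $2\le M\le 2^n$. When the predicates and their arities are unrestricted, the worst-case length is $\Theta(n\log d+n\log\log(Mn))$. The same bound measures how far a downward refinement operator that adds one literal must be enlarged to always reach such a clause in one step. Superlinear length is necessary even over five fixed binary predicates. There, two examples can require $\Omega(n\log\log\log n)$ literals, and the worst case for $n$ examples of average degree at most $\log n$ is $\Theta(n\log\log n)$. The upper bound needs both negation and the freedom to choose the covered example. It concerns length, not running time.

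## 1. Introduction

A theory induced from classified observations is useful only if its clauses tell the classes apart. When a clause covers observations of different classes, an incremental system specializes it by adding literals. The number of literals that may have to be added governs both the depth of the search and the size of the revised theory.

Semeraro et al. (1998) study this process under *object identity*, where distinct terms of a clause denote distinct objects. Their downward operator tries to add one positive literal and, if that fails, one negated literal. Their Propositions 4 and 5 identify sets of literals for which this restores consistency. Their Proposition 6 states that the operator is ideal, but its completeness proof chooses the examples to suit each literal. It leaves open how large a step is needed when the examples are given. Adding several literals at once is known as *lookahead* [Blockeel & De Raedt, 97].

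If the example to be covered is prescribed, a clause may have to copy all its facts. However, in the document understanding task of [Semeraro et al., 98], each example is positive for its own class and negative for the others, so a learner may begin with whichever is easiest. We therefore ask for the shortest clause that covers *some* example and no example of another class. A lower bound for this quantity applies to every clause that a consistent theory uses to cover an example, whatever the class and the search strategy.

For $M$ examples with $n$ objects, the best general bound we know of from earlier work is $\lceil\log(M\,n!)\rceil=O(n\log n+\log M)$. It follows from the halving argument for witness sets [Kushilevitz et al., 96], applied to all renamings of the examples. We show that, for unrestricted predicates, average degree at most $d$, $4\le d\le n$ and $2\le M\le 2^n$, the worst case is

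$$\Theta\big(n\log d+n\log\log(Mn)\big).$$

Thus sparse examples allow shorter clauses than halving suggests, but a constant number of literals per object does not suffice. The last conclusion holds even for two examples over a fixed set of binary predicates.

Related work uses other measures. Pikhurko and Verbitsky (2005) bound the number of quantifiers needed to identify a structure. Our clauses never need more than $n$ variables, so counting variables cannot give superlinear bounds. Without object identity and negation, a clause fitting a whole sample can need exponential size [ten Cate et al., 23]. The threshold $\log n!$ also occurs in edge reconstruction [Lovász, 72; Müller, 77], where one knows *how many* embeddings each pattern has. Coverage reveals only whether an embedding exists, and our lower bounds exploit this difference.

Besides halving, we borrow four ideas: the counting argument of Lovász and Müller, parity gadgets [Cai et al., 92], counting embeddings through spanning forests, as in [Pyber, 90], and load-balancing paths [Harvey et al., 06].

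Section 2 fixes the language and Section 3 defines the problem. Section 4 constructs the hard samples, and Section 5 gives the matching upper bound and its consequence for refinement. All proofs are in the Appendix.

## 2. The Representation Language

An *example* consists of a nonempty finite set of objects, a set of ground atoms over them, called its *facts*, and a class. The set of predicates is finite, and otherwise arbitrary unless we specify it. Isomorphisms concern objects and facts, and ignore classes.

The *graph* of an example joins two distinct objects when they occur in a common fact. Degrees, connected sets and components refer to this graph. Logarithms are to base 2, and all implicit constants are absolute.

**Definition 1 (Sample)** An $(n,d,M)$-*sample* is a nonempty set of at most $M$ pairwise non-isomorphic examples, each with at most $n$ objects and average degree at most $d$.

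The head of a clause only names a class, so we omit it. A *clause* $C$ is then a finite set of variables together with a set of constant-free atoms and negated atoms over them. Its *length* $|C|$ is its number of literals. The inequalities supplied by object identity are not counted.

**Definition 2 (Coverage)** A clause $C$ *covers* an example $E$ *through* $\sigma$ if $\sigma$ maps the variables of $C$ injectively to objects of $E$, every positive atom of $C\sigma$ is a fact of $E$, and no negated atom of $C\sigma$ is a fact of $E$.

The clauses of [Semeraro et al., 98] are also *linked*. To obtain that format, give each example a root object, used as the argument of the head, and facts $\mathit{PartOf}(\mathit{root},o)$ for all other objects $o$. This raises the average degree by less than 2. The clauses we construct become linked, with every variable in a positive literal, after adding at most $n$ literals. The lower-bound proofs are unchanged.

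## 3. Discrimination under Object Identity

**Definition 3 (Discriminating clause)** A clause is *discriminating* for a sample $S$ if it covers at least one example of $S$ and all the examples it covers have the same class. We write $\lambda(S)$ for the least length of such a clause, and $\Lambda(n,d,M)$ for the maximum of $\lambda(S)$ over all $(n,d,M)$-samples.

The lower bounds rest on the following observation.

**Proposition 1.** *Let a discriminating clause $C$ cover $E\in S$ through $\sigma$. Let $E'$ have the same objects as $E$ and be isomorphic to an example of $S$ of another class. Then $C\sigma$ mentions an atom on which $E$ and $E'$ differ.*

Definition 3 lets the clause use negation and leaves the covered example open. Without either freedom, the length can be proportional to $nd$.

**Proposition 2.** *Let $d\ge2$ divide $n$. Each of the following holds for some pair of non-isomorphic examples with $n$ objects, binary predicates and degrees less than $d$.*

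*(a) Every clause covering the first example and not the second has at least $n(d-1)$ literals.*

*(b) Every negation-free clause covering exactly one of them has at least $n(d-1)$ literals.*

## 4. Lower Bounds

All the constructions use labels from the cube $Q=\{0,1\}^t$, of size $s=2^t$. An object $o$ has *label* $c\in Q$ if $P_i(o)$ is a fact exactly when $c_i=1$. We write $c^i$ for $c$ with its $i$-th bit flipped. The aim is to force a discriminating clause to mention a constant fraction of all the label bits.

### 4.1 Examples of large degree

Enumerate $Q$ as $c^{(1)},\dots,c^{(s)}$ and let $k\ge2$. For every $j\in\mathbb Z_k$, take two objects $e_{j,0},e_{j,1}$, and an object $o_{j,c}$ with label $c$ for each $c\in Q$. For $\delta\in\{0,1\}^k$, the example $G_\delta$ has the label facts and the facts

$$R_j\big(e_{j,a},\,e_{j+1,a'},\,o_{j,\pi(c^{(1)})},\dots,o_{j,\pi(c^{(s)})}\big)$$

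for all $a,a'\in\{0,1\}$ and all permutations $\pi$ of $Q$ with $a+a'+\operatorname{parity}(\pi)\equiv\delta_j \pmod 2$. These examples fall into two isomorphism types, which form the sample of the next result.

**Proposition 3.** *For $8\le d\le n$ there is an $(n,d,2)$-sample $S$, with arities at most $d$, such that $\lambda(S)=\Omega(n\log d)$.*

### 4.2 Many examples

The next construction hides information in the multiplicities of the labels.

**Definition 4 (Population, exchange graph)** Fix $g\ge1$. For $x\subseteq Q$, the *population* $\Pi_x$ has $g+1$ objects of each label in $x$ and $g$ objects of each other label. The *exchange graph* has the subsets of $Q$ as vertices. It joins $x$ to $(x\setminus\{c\})\cup\{c^i\}$ whenever $c\in x$ and $c^i\notin x$.

Flipping bit $i$ on any one object of label $c$ carries out this exchange. To exclude it, a clause must mention that bit on all $g+1$ objects of label $c$.

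**Proposition 4.** *For $256\le M\le2^n$ there is an $(n,0,M)$-sample $S$, with unary predicates and two classes, such that $\lambda(S)=\Omega(n\log\log M)$.*

By contrast, the *numbers* of substitutions of one-variable clauses of length $t$ already determine $\Pi_x$.

### 4.3 Two sparse examples

We now place all the populations in one example. Let $w=2^s$. For each $x\subseteq Q$, take an *anchor* $a_x$ and a separate copy of $\Pi_x$, with a fact $\mathit{In}(o,a_x)$ for each object $o$ of the copy. Fix an enumeration of the anchors. For $\varepsilon\in\{0,1\}$, obtain $E_\varepsilon$ by adding a $w$-ary fact $\mathit{Ord}(\bar a)$ for every enumeration $\bar a$ that differs from the fixed one by a permutation of parity $\varepsilon$.

Exchanging the populations of any two anchors turns $E_0$ into a copy of $E_1$, and conversely.

**Proposition 5.** *For all large $n$ there is an $(n,4,2)$-sample $S$, with arities at most $n^{1/3}$, such that $\lambda(S)=\Omega(n\log\log n)$.*

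### 4.4 A fixed language

Propositions 3 and 5 use growing arities, and their examples can have superpolynomially many facts. For the constructions of Sections 4.2 and 4.3, five binary predicates suffice, at the price of a smaller $t$ in the latter.

- Add markers $z_0,\dots,z_t$ with facts $\mathit{Succ}(z_{i-1},z_i)$. Replace $P_i(o)$ by $\mathit{Bit}(o,z_i)$, and add $\mathit{Bit}(o,z_0)$ for every labelled object $o$.
- Replace each fact $\mathit{Ord}(a_1,\dots,a_w)$ by new objects $p_1,\dots,p_w$ with facts $\mathit{Next}(p_i,p_{i+1})$ and $\mathit{At}(p_i,a_i)$.

Let $\mathcal B=\{\mathit{In},\mathit{Bit},\mathit{Succ},\mathit{Next},\mathit{At}\}$.

**Proposition 6.** *For all large $n$, the following samples exist over $\mathcal B$.*

*(a) A sample $S$ of two examples, each with at most $n$ objects and average degree $O(\log\log\log n)$, such that $\lambda(S)=\Omega(n\log\log\log n)$.*

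*(b) For $n\le M\le2^n$, an $(n,\log M,M)$-sample $S$ with two classes such that $\lambda(S)=\Omega(n\log\log M)$.*

The operator of [Semeraro et al., 98] also admits negated literals with anonymous variables. Under the Prolog reading, $\neg R(x,\_)$ says that no object fills the second position. Propositions 3–6 remain true when such literals are allowed, because the changes made in their proofs never alter the truth value of one. Indeed, only label bits change, every label remains in use, and the facts $\mathit{Bit}(o,z_0)$ are kept.

## 5. Downward Refinement

The next result matches the lower bounds, independently of the number and arities of the predicates.

**Proposition 7.** *Let $n\ge4$ and $d,M\ge2$. For every $(n,d,M)$-sample there is a clause of length*

$$O\big(n\log d+n\log\log(Mn)+\log M\big)$$

*that covers exactly one of its examples.*

Plain halving spends up to about $\log n$ literals per object. Our construction uses it only on a set of variables that has few possible images. The other variables form small blocks, and we determine the images of these blocks only as a multiset of isomorphism types. To do so, we group the blocks into pieces. A piece on which the surviving substitutions disagree is small enough that the disagreement can be used to halve them cheaply.

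**Corollary 1.** *For large $n$, $4\le d\le n$ and $2\le M\le2^n$,*

$$\Lambda(n,d,M)=\Theta\big(n\log d+n\log\log(Mn)\big).$$

*Over the fixed language $\mathcal B$, for $n\le M\le 2^n$, the maximum of $\lambda(S)$ over $(n,\log M,M)$-samples is $\Theta(n\log\log M)$.*

Adding literals and variables to a clause gives a downward refinement under object identity. We can therefore state how far the one-literal operator must be enlarged.

**Corollary 2.** *For large $n$, $4\le d\le n$ and $2\le M\le2^n$, let $\ell$ be the least number with the following property. For every $(n,d,M)$-sample, every clause covering one of its examples can be made discriminating by adding new variables and at most $\ell$ literals. Then $\ell=\Theta(n\log d+n\log\log(Mn))$.*

## 6. Conclusions and Future Work

For unrestricted predicates and the ranges of Corollary 1, we have determined the worst-case lookahead for discrimination up to a constant factor. When the covered example may be chosen, passing from Datalog to Datalog¬ reduces the dependence on the degree from at least linear to logarithmic. It does not make the lookahead linear in the number of objects, even over a fixed binary language.

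Two gaps remain for fixed languages. For two examples over $\mathcal B$ of average degree at most $\log n$, the worst case lies between $\Omega(n\log\log\log n)$ and $O(n\log\log n)$. We also do not know whether the term $n\log d$ is necessary at fixed arity. Finally, our construction optimizes over all substitutions, and we make no claim that it can be carried out efficiently.

## Appendix

**Proof (Proposition 1)**

Otherwise $C$ covers $E'$ through $\sigma$. Coverage is invariant under isomorphism, so $C$ covers examples of two classes. q.e.d.

**Proof (Proposition 2)**

Let $H$ be a disjoint union of $n/d$ complete loopless digraphs on $d$ objects. Its automorphisms act transitively on its $n(d-1)$ arcs. Let $H^-$ be $H$ without one arc $e$.

(a) Give $H$ and $H^-$ different classes. Deleting any arc of $H$ gives a copy of $H^-$. By Proposition 1, a clause covering only $H$ mentions every arc.

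(b) Interpret two predicates $(R,R')$ as $(H,H^-)$ in the first example and as $(H^-,H)$ in the second. Suppose that a negation-free clause covers the first through $\sigma$ and omits the $R$-fact on some arc $f$. Compose $\sigma$ with an automorphism of $H$ taking $f$ to $e$. Through this map the clause covers the second example. The other direction is symmetric. q.e.d.

**Proof (Proposition 3)**

Let $s=2^t$ be the largest power of two with $2s+4\le d$, and let $k=\lfloor n/(s+2)\rfloor$. Then $t\ge1$, $t=\Omega(\log d)$, $k\ge2$ and $ks\ge n/4$. Each $G_\delta$ has at most $n$ objects and maximum degree at most $2s+4$.

An isomorphism from $G_\delta$ to $G_{\delta'}$ preserves labels and the argument positions of each $R_j$. It therefore fixes every $o_{j,c}$ and maps each pair $\{e_{j,0},e_{j,1}\}$ to itself. Swapping the $j$-th pair flips $\delta_{j-1}$ and $\delta_j$. Hence $G_\delta\cong G_{\delta'}$ exactly when $\sum_j\delta_j\equiv\sum_j\delta'_j\pmod2$. Let $S$ contain one example of each parity, with different classes.

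Exchanging the labels of $o_{j,c}$ and $o_{j,c^i}$ changes only the atoms $P_i(o_{j,c})$ and $P_i(o_{j,c^i})$. Up to renaming these two objects, it flips $\delta_j$, so it produces a copy of the other example. There are $kst/2$ such pairs of atoms, and they are disjoint. By Proposition 1, $\lambda(S)\ge kst/2\ge nt/8$. q.e.d.

**Proof (Proposition 4)**

Let $s=2^t$ be the largest power of two not exceeding $(\log M)/4$, and put $g+1=\lfloor n/(2s)\rfloor$. Then $t\ge1$, $g\ge1$ and $(g+1)s\ge n/4$. There are $2^s\le M$ populations. They are pairwise non-isomorphic and have at most $n/2$ objects each.

The degree of $x$ in the exchange graph is the number of cube edges with exactly one end in $x$. The cube has $st/2$ edges, so the average degree is $st/4$. Every graph has a nonempty subgraph whose minimum degree is at least half the graph's average degree. Take such a subgraph, of minimum degree at least $st/8$, and let $S$ consist of the populations indexed by its vertices. Give $\Pi_x$ the class $\sum_{c\in x}\sum_i c_i \bmod 2$. Adjacent vertices receive different classes.

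For $c\in x$ with $c^i\notin x$, let $B(x,c,i)$ be the set of the $g+1$ atoms $P_i(o)$, where $o$ has label $c$ in $\Pi_x$. These sets are pairwise disjoint. Flipping any one atom of $B(x,c,i)$ turns $\Pi_x$ into a copy of $\Pi_y$, where $y=(x\setminus\{c\})\cup\{c^i\}$.

Let a discriminating clause cover $\Pi_x$. By Proposition 1, it mentions all of $B(x,c,i)$ whenever the corresponding $y$ is in the subgraph. Its length is therefore at least $(g+1)st/8\ge nt/32=\Omega(n\log\log M)$. q.e.d.

**Proof (Proposition 5)**

Choose the largest $t$ with $w=2^{2^t}\le n^{1/3}$, so that $t=\log\log n-O(1)$. Put $g+1=\lfloor n/(2ws)\rfloor$. For large $n$ we have $g\ge1$ and $(g+1)ws\ge n/4$, and the number of labelled objects lies between $n/8$ and $n/2$. The graph has one edge for each labelled object and fewer than $w^2$ other edges. Thus each example has at most $n$ objects and average degree at most 4.

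The multiplicities of the labels attached to $a_x$ determine $x$. An isomorphism from $E_0$ to $E_1$ would therefore fix every anchor, which is impossible because their $\mathit{Ord}$-facts differ. Let $S=\{E_0,E_1\}$, with different classes.

Let a discriminating clause $C$ cover $E_\varepsilon$ through $\sigma$. Consider an edge $\{x,y\}$ of the exchange graph, with $y=(x\setminus\{c\})\cup\{c^i\}$. Suppose that $C\sigma$ omits an atom of $B(x,c,i)$ and an atom of $B(y,c^i,i)$. Flipping these two atoms attaches a copy of $\Pi_y$ to $a_x$ and a copy of $\Pi_x$ to $a_y$. Transposing the two anchors shows that the result is isomorphic to $E_{1-\varepsilon}$, contrary to Proposition 1.

So $C\sigma$ mentions one of the two sets entirely. Different edges have disjoint sets, and there are $wst/8$ edges. Hence $|C|\ge(g+1)wst/8\ge nt/32$. q.e.d.

**Proof (Proposition 6)**

Isomorphisms between encoded examples fix the markers, which form a directed $\mathit{Succ}$-path, and so they preserve labels. They also map $\mathit{Next}$-paths to $\mathit{Next}$-paths, and so they preserve the encoded $\mathit{Ord}$-facts. Conversely, an isomorphism of the original examples extends to their encodings. Flipping a label bit still changes one atom. The last two proofs thus give $\lambda(S)\ge nt/32$, provided that the encodings have at most $n$ objects.

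(a) Choose the largest $t$ with $w\le\sqrt{\log n}$, and again put $g+1=\lfloor n/(2ws)\rfloor$. Then $t=\log\log\log n-O(1)$. The unlabelled objects number $w+w\cdot w!/2+t+1=n^{o(1)}\le n/2$. There are at most $t+2$ times as many facts as objects, so the average degree is $O(t)$.

(b) Keep the parameters of Proposition 4. Only $t+1\le n/2$ objects are added, and the average degree is at most $2(t+1)\le\log M$. q.e.d.

Proposition 7 needs two standard lemmas. The first is the halving argument, and the second is the argument of Lovász and Müller.

**Lemma 1.** *Let $R$ be a nonempty finite multiset of truth assignments, and let $k\ge0$ be an integer. Some conjunction of at most $k$ literals selects a nonempty part of $R$ that either has at most $|R|/2^k$ members or consists of identical assignments.*

**Proof (Lemma 1)**

While two selected members differ on an atom, add the less frequent of its two literals, stopping after $k$ additions. q.e.d.

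**Lemma 2.** *If two multisets of $N$ truth assignments on a finite set of atoms differ, then their restrictions to some set of at most $1+\log N$ atoms differ as multisets.*

**Proof (Lemma 2)**

Take a minimal set $I$ on which the restrictions differ, and let $f:\{0,1\}^I\to\mathbb Z$ be the difference of multiplicities. By minimality, $f(v)+f(v')=0$ whenever $v$ and $v'$ differ in one coordinate. Since $f\ne0$, it is positive on half of the cube. Hence $N\ge2^{|I|-1}$. q.e.d.

**Proof (Proposition 7)**

We may lower $n$ to the size of the largest example. We build a clause on a set $X$ of $n$ variables, so it covers no smaller example.

A *match* is a pair $(E,\sigma)$ such that the current clause covers the example $E$ of the sample through $\sigma$. Here $\sigma$ is necessarily a bijection. For $Y\subseteq X$, the *$Y$-view* of the match is $(E,\sigma|_Y)$. We start with no literals, and each addition consists of literals that hold together in some current match. The set of matches thus shrinks but stays nonempty, and any property of all matches persists.

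If now $n<4$, apply Lemma 1 to the at most $6M$ matches until they agree on all atoms, and hence belong to one example. Otherwise put

$$b=\lceil\log n\rceil,\qquad h=b^2+2\log M,\qquad \tau=\log d+\log\log(Mn).$$

Both $\log b$ and $\log h$ are $O(\tau)$. To *record* an edge in a match $(E,\sigma)$ means to add the preimage under $\sigma$ of one fact containing both its ends.

*Step 1: trees and blocks.* Choose a match whose example has the largest number of disjoint connected sets of exactly $b$ objects. Record a spanning tree of each set. Call the corresponding sets of variables *trees*, and let $Z$ be their union. By maximality, in every match all components of $E-\sigma(Z)$ have fewer than $b$ objects.

Next choose a match with the fewest such components, and record a spanning tree of each. Call the corresponding sets of variables *blocks*. In every remaining match, the images of the blocks are connected and partition $E-\sigma(Z)$. By minimality, they are exactly its components. This step uses at most $n$ literals.

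We count the $Z$-views. An example has at most $n/b^2$ objects of degree greater than $db^2$, so the trees whose images contain such an object have at most $n/b$ variables in total. There are at most $2^n$ choices for these trees and $n^{n/b}\le2^n$ choices for their images. There are at most $n^{n/b}$ choices for the images of one root in each other tree. Every further variable has at most $db^2$ possible images once its parent is placed. Hence

$$\log(\text{number of }Z\text{-views})\le\log M+3n+n\log(db^2)=\log M+O(n\tau).\tag{1}$$

*Step 2: levels.* A block *touches* a tree in a match if an edge joins their images. An *allocation* consists of a match and a partial map sending blocks to trees that they touch. The *load* of a tree is the number of blocks sent to it.

Choose an allocation that maximizes the number of allocated blocks and, subject to this, minimizes the sum of the squared loads. Record one edge from each allocated block to its tree. The same partial map is now an allocation in every match. In particular, unallocated blocks touch no tree in any match.

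For $j=1,\dots,b$, construct a set $\mathcal A_j$ of trees. Start with the trees of load greater than $2^j$. While, in some match, a block allocated to a tree of $\mathcal A_j$ touches a tree $T\notin\mathcal A_j$, record such an edge and put $T$ in $\mathcal A_j$.

Every tree of $\mathcal A_j$ has load at least $2^j$. Indeed, an added tree $T$ ends a chain of distinct trees that starts at a tree of load greater than $2^j$. In every match, each tree of the chain before $T$ has a block touching the next tree. Moving these blocks along the chain lowers the first load by one, raises the load of $T$ by one, and preserves the others. If $T$ had load less than $2^j$, this would reduce the sum of squares.

It follows that $|\mathcal A_j|\le n/2^j$, that $\mathcal A_{j+1}\subseteq\mathcal A_j$, and that this step uses at most $2n$ literals. Also $\mathcal A_b=\emptyset$, since no load exceeds $n$. Let $\mathcal A_0$ be the set of all trees, and let $A_j$ be the set of variables in the trees of $\mathcal A_j$.

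A block has *level* $j<b$ if it is allocated to a tree of $\mathcal A_j\setminus\mathcal A_{j+1}$. Such a tree has load at most $2^{j+1}$. Unallocated blocks have level $b$. Two properties follow.

- **(L1)** In every match, a fact meeting the image of a block $B$ of level $j$ has all its arguments in $\sigma(B\cup A_j)$.
- **(L2)** The set of images of the blocks of level $j$ is determined by the $A_j$-view.

Property (L1) holds because blocks of level at least $j$ touch only trees of $\mathcal A_j$. For the same reason, the images of these blocks are components of $E-\sigma(A_j)$ with fewer than $b$ objects. Every other component contains the image of a tree, and so has at least $b$ objects. Thus the $A_j$-view determines the set of images of the blocks of level at least $j$. Since $A_{j+1}\subseteq A_j$ for $j<b$, (L2) follows.

Let $V_j$ always denote the current set of $A_j$-views. As $|A_j|\le bn/2^j$ and $n/2^j>1/2$,

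$$\log|V_j|\le\log M+b^2n/2^j\le hn/2^j.\tag{2}$$

*Step 3: pieces.* A *group* consists of all blocks of a given level $j$ and a given size $r<b$. There are fewer than $b^2$ groups, and we treat them in turn. For the current group put

$$q=\frac{2^j}{hb^2\,r!},\qquad \rho_r=4dhb^6(r!)^2.$$

Note that $\log\rho_r=O(r\tau)$.

All blocks of the group are initially *open*. We shall remove sets of open blocks, called *pieces*. We maintain the invariant that the $A_j$-view determines the set of images of each piece and the set of images of the open blocks. The latter images are the *open components* of the view. Initially the invariant holds by (L2).

Take new variables $y_1,\dots,y_r$. A *local atom* is an atom over $\{y_1,\dots,y_r\}\cup A_j$ that contains some $y_i$. A *row* consists of a view in $V_j$, one of its open components, and an enumeration of that component by $y_1,\dots,y_r$. Each row assigns truth values to the local atoms. A conjunction of local literals *fits* a component, under a view, if it holds for some enumeration.

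If $q<1$, leave the whole group open. Otherwise repeat the following while the number $W$ of open blocks exceeds $n/b^4$.

Suppose first that $j<b$. The open blocks are allocated to at least $W/2^{j+1}$ trees. Under any view, at most $dn$ pairs consisting of one of these trees and an open component are joined by an edge. So one of these trees, $T$, is joined on average over $V_j$ to at most $2db^42^j$ open components. Take the literal recorded in Step 2 between $T$ and one of its open blocks, and rename the variables of the block as $y_1,\dots,y_r$. By (L1) this is a local atom. It holds in at least one row and in at most

$$2db^42^j\,r!\,|V_j|=\rho_r\,q|V_j|/2$$

rows. If $j=b$, the empty conjunction satisfies the same bounds, since $W\le2^b$.

By Lemma 1, we can extend this atom, or the empty conjunction, to a conjunction $\psi$ of at most $1+\lceil\log\rho_r\rceil$ local literals that holds in some row and satisfies one of two conditions. Either all rows satisfying $\psi$ give the same assignment, and we call $\psi$ *uniform*, or at most $q|V_j|/2$ rows satisfy $\psi$. Let $u\ge1$ be the largest number of open components that $\psi$ fits under a single view.

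(i) Suppose that $\psi$ is uniform or $u\le q$. Choose a match whose view attains $u$. For each of the $u$ corresponding blocks, add a copy of $\psi$, renaming the $y_i$ as variables of the block according to a fitting enumeration. These blocks form a new piece. By maximality of $u$, in every remaining match their images are exactly the previously open components fitted by $\psi$. The invariant is preserved.

(ii) Otherwise $u>q$, and at most $q|V_j|/2$ rows satisfy $\psi$. Add copies of $\psi$ in the same way to only $\lfloor q\rfloor+1$ blocks, and leave them open. Every remaining view had more than $q$ rows satisfying $\psi$, so $|V_j|$ is at least halved. Since $q\ge1$, this uses $O(qr\tau)=O(\tau2^j/(hb^2))$ literals.

Each iteration removes a block or halves $V_j$, so the process ends. Over all groups, case (i) uses $O(n\tau)$ literals, because each block enters at most one piece. By (2), case (ii) uses $O(n\tau/b^2)$ literals per level, and there are $b+1$ levels.

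*Step 4: making the pieces agree.* Consider a piece, with the parameters $j,r,q$ of its group. Its *profile* under a view is the multiset of assignments to the local atoms given by all enumerations of all components in its image. This is well defined by the invariant.

The assignment of one enumeration determines those of the others, by permuting the $y_i$. Therefore a piece created from a uniform $\psi$ has the same profile under all views.

Any other piece has at most $q$ blocks, so its profiles have a common size of at most $q\,r!\le2^{b-1}$. Suppose that two views give different profiles. By Lemma 2, the profiles differ on a set of at most $b$ local atoms. Close this set under permutations of the $y_i$, obtaining a set $I$ of at most $b\,r!$ atoms.

The profile restricted to $I$ is not constant on $V_j$, so one of its values is taken by at most half of the views. Choose a match with this value. For each block of the piece, fix an enumeration, and for every atom of $I$ add the corresponding literal that is true in this match. As $I$ is closed under permutations, these literals determine the restricted profile. Hence $|V_j|$ is at least halved, using at most $qb\,r!=2^j/(hb)$ literals.

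Repeat until every piece has the same profile under all views. By (2), this takes at most $n/b$ literals per level and $O(n)$ in total.

*Step 5: the remaining variables.* Let $Y$ be the union of $Z$ and all blocks that are still open. We count the extensions of a $Z$-view to a $Y$-view.

The groups with at most $n/b^4$ open blocks contribute at most $n/b$ variables, and hence at most $2^n$ choices.

Any other group has $W>n/b^4$ open blocks and $q<1$, so $2^j<hb^2r!$. If $j<b$, each block must go onto a component of $E-\sigma(Z)$ joined to the image of its tree. The numbers of such components, summed over the $W$ blocks, total at most $2^{j+1}dn$. By the inequality of arithmetic and geometric means, the number of choices, including enumerations, is at most

$$\left(r!\cdot\frac{2^{j+1}dn}{W}\right)^{W}\le\rho_r^{\,W}.$$

If $j=b$, the same bound holds because each block has at most $n\,r!\le2^b\,r!\le\rho_r$ choices.

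The sum of $rW$ over the groups is at most $n$. With (1), the logarithm of the number of $Y$-views is therefore at most $\log M+O(n\tau)$. By Lemma 1, adding $\log M+O(n\tau)$ literals makes all matches agree on every atom over $Y$. The whole clause now has length $\log M+O(n\tau)$.

*Step 6: only one example is covered.* Let $(E,\sigma)$ and $(E',\sigma')$ be matches. A component of size $r$ contributes $r!$ assignments to a profile, and their distinct values form one orbit under permutations of the $y_i$. The profile thus determines the number of components with each orbit. For each piece, we can therefore pair its components in $E$ with its components in $E'$, and enumerate paired components so that they give the same assignment.

Map paired components to one another by these enumerations, and map $\sigma(x)$ to $\sigma'(x)$ for $x\in Y$. This is a bijection between the objects. A fact of $E$ within $\sigma(Y)$ is preserved by Step 5. Any other fact meets a component of some piece, is an instance of a local atom by (L1), and is preserved by the pairing. The same holds for the inverse map. Thus $E\cong E'$, and so $E=E'$ by Definition 1. q.e.d.

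**Proof (Corollary 1)**

Both upper bounds follow from Proposition 7, since $\log M\le n$. For the general lower bound, note that

$$\log\log(Mn)\le1+\max(\log\log M,\ \log\log n).$$

Proposition 5 for $M\le n$, and Proposition 4 for $M>n$, give $\Omega(n\log\log(Mn))$. This dominates $n\log d$ if $d<8$. For $d\ge8$, Proposition 3 gives $\Omega(n\log d)$, and the larger of two bounds is at least half their sum. The lower bound over $\mathcal B$ is Proposition 6(b). q.e.d.

**Proof (Corollary 2)**

Starting from the empty clause shows that $\ell\ge\Lambda(n,d,M)$.

Conversely, let $C$ cover some example, and apply Proposition 7 to the examples covered by $C$. We obtain a clause $D$ that covers exactly one of them, $E$, through a bijection $\sigma$. Let $C$ cover $E$ through $\theta$. Rename the variables of $D$ so that $\sigma$ extends $\theta$. Then $C\cup D$ covers $E$. Any example that it covers is covered by both $C$ and $D$, and so is $E$. This refinement adds at most $|D|$ literals. q.e.d.
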